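\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\II}{\mathcal I_N}
\newcommand{\qq}{\mathfrak q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dua}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}

\title[Optimal rank in DFT]{Optimal rank of lower network approximations of the Lieb functional for molecular energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many linear features of the density are needed by a network that lies below the Lieb functional and reproduces molecular ground-state energies when minimized over a convex localization set. We fix $N\ge2$ spinless electrons and $J$ nuclei of total charge $Z>N-1$, and let the nuclei range over a ball of radius $L\ge2$. For small $\delta$, the least rank that gives uniform energy accuracy $\delta$ is of order $\delta^{-1}+\log L$, with constants depending on $N$ and the charges. The upper bound is attained by a convex max-affine ReLU network whose features are random potentials. The lower bound holds for arbitrary features and any architecture. Features supported on sets of diameter at most one must number at least a constant times $L^3/\delta$. For fixed $L$, the least number of affine pieces is of order $\delta^{-3J/2}$, and a single network attains both optimal orders.
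\end{abstract}

\maketitle

\section{Introduction}

In density-functional theory (DFT), the ground-state energy is the infimum over electron densities of a convex universal functional plus a term that is linear in the external potential \cite{HK,Lieb}. A learned approximation of this functional reads the density through finitely many numbers. When these are integrals of the density against fixed functions, we call the functions \emph{features} and their number the \emph{rank}.

Laestadius and Oster \cite{LO} constructed convex finite-rank ReLU networks that lie below the Moreau--Yosida regularized Lieb functional. They proved that the energies obtained by minimizing these networks over suitable compact convex sets converge uniformly on every norm-compact class of potentials. Their main example is a fixed collection of nuclei moving in a compact set. The proof uses finite subcovers and gives no rate for this example.

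Finite-rank lower approximations also arise when the density constraint is relaxed to finitely many moment constraints. Garrigue \cite{Garrigue} proved convergence for moments forming a partition of unity. Ehrlacher and Nenna \cite{EN} treated general moment functions and obtained convergence rates for the energy on bounded domains; see \cite{DNP} for the semiclassical limit. These results use moments that resolve the whole domain. We know of no earlier matching bounds on the number of moments when they may be chosen freely.

Our aim is to find the optimal rank for the molecular class. Resolving a nuclear cusp to energy accuracy $\delta$ requires a mesh size of order $\delta^{1/3}$. If the nuclei can be anywhere in a ball of radius $L$, this suggests a rank of order $L^3/\delta$. That is indeed a lower bound for local features, but the optimal rank is only $\delta^{-1}+\log L$.

The reason is that the slopes of the network, which are external potentials, need to be accurate only near the nuclei. Elsewhere they may contain errors, provided that these neither attract the electrons nor penalize another density of the localization set. We share features between distant regions by a random matrix, as in compressed sensing \cite{CT,Donoho}, and prove that the resulting errors have both properties. Sharing parameters at random across a multiresolution grid is also the idea behind the hash encodings of \cite{MESK}.

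\subsection*{Contributions}
Fix $N\ge2$ spinless electrons and $J$ nuclei of total charge $Z>N-1$. All results concern small $\delta$ and approximations lying below the Lieb functional, with accuracy defined by (A1)--(A3) in Section~\ref{sec:setting}. No nondegeneracy of the ground states is assumed.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Networks of small rank.} One max-affine network of rank $O(\delta^{-1}+\log L)$ gives accuracy $\delta$ for all positions of the nuclei in a ball of radius $L$ (Theorem~\ref{thm:upper}).
\item \emph{The cost of accuracy.} Every architecture needs rank at least $c/\delta$, and at least $cL^3/\delta$ if the features have supports of diameter at most one (Theorem~\ref{thm:cusp}).
\item \emph{The cost of volume.} Every architecture needs rank at least $c\log L$ (Theorem~\ref{thm:volume}). In particular, norm compactness in \cite{LO} cannot be weakened to norm boundedness (Corollary~\ref{cor:law}).
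\item \emph{The number of affine pieces.} For fixed $L$, a max-affine network needs order $\delta^{-3J/2}$ pieces, and the network in (i) has no more (Theorem~\ref{thm:pieces}).
\end{enumerate}

Section~\ref{sec:framework} sets up the problem, and Section~\ref{sec:results} states the results for molecules. All proofs are in Section~\ref{sec:proofs}.

\section{Approximation framework}\label{sec:framework}

\subsection{Finite-rank lower approximations}\label{sec:setting}

Densities belong to $X=L^1(\RR^3)\cap L^3(\RR^3)$ and potentials to $X^*=L^\infty(\RR^3)+L^{3/2}(\RR^3)$, with $\dua v\rho=\int v\rho$. Let $E(v)$ be the bottom of the spectrum of
\[
H_N^v=\sum_{i=1}^N\bigl(-\Delta_{x_i}+v(x_i)\bigr)+V_{\rm ee},
\qquad V_{\rm ee}=\sum_{i<j}\frac1{|x_i-x_j|},
\]
on antisymmetric functions. The Lieb functional $F(\rho)$ is the infimum of $\operatorname{Tr}(H_N^0\Gamma)$ over mixed states $\Gamma$ with density $\rho$. It is convex and lower semicontinuous on $X$, with effective domain
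\[
\II=\Bigl\{\rho\ge0:\ \sqrt\rho\in H^1(\RR^3),\ \int\rho=N\Bigr\}.
\]
Writing $T(\rho)=\int|\nabla\sqrt\rho|^2$, one has \cite{HO,Lieb}
\begin{equation}\label{eq:lieb}
E(v)=\inf_{\rho\in\II}\{F(\rho)+\dua v\rho\},\qquad
T\le F\le C_N(1+T)\ \text{ on }\II .
\end{equation}
For conjugate exponents $1<p,q<\infty$ and any fixed equivalent norm on $X$, the regularized functional of \cite{LO} is
\[
F^\epsilon(\rho)=\inf_{\sigma\in X}\Bigl\{F(\sigma)+\frac1{p\epsilon}\norm{\rho-\sigma}_X^p\Bigr\}\le F(\rho),
\qquad \int\rho=N .
\]

A functional has \emph{rank at most $m$} if
\[
\NN(\rho)=\phi\bigl(\dua{a_1}\rho,\dots,\dua{a_m}\rho\bigr)
\]
for features $a_1,\dots,a_m\in X^*$ and an arbitrary function $\phi:\RR^m\to\RR$. A \emph{max-affine network with $M$ pieces} is a functional $\max\{0,\ell_1,\dots,\ell_M\}$ with continuous affine $\ell_i$. These are the convex ReLU networks of \cite{LO}. Their rank can be much smaller than $M$.

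For a nonempty convex set $K\subset\II$, put $E_{\NN,K}(v)=\inf_{\rho\in K}\{\NN(\rho)+\dua v\rho\}$. We call $(K,\NN)$ \emph{$\delta$-accurate} on $\mathcal V\subset X^*$ if
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\NN\le F$ on $\II$;
\item for each $v\in\mathcal V$, some $\rho\in K$ satisfies $F(\rho)+\dua v\rho\le E(v)+\delta$;
\item $E_{\NN,K}(v)\ge E(v)-\delta$ for each $v\in\mathcal V$.
\end{enumerate}
These conditions imply $|E-E_{\NN,K}|\le\delta$ on $\mathcal V$. The pairs in \cite[Proposition~3.5]{LO} satisfy them, with $\delta$ equal to the error bound stated there, for every choice of $\epsilon$, $p$, and norm. As in that proposition, the regularization shift counts as part of the error.

\begin{remark}
For given features, the largest functional satisfying (A1) is the moment-constrained functional
\[
\rho\longmapsto\inf\{F(\sigma):\dua{a_i}\sigma=\dua{a_i}\rho\text{ for all }i\}.
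\]
The least rank of a $\delta$-accurate pair is therefore also the least number of moment constraints that gives this accuracy.
\end{remark}

\subsection{An abstract interpolation result}

The construction uses the following form of the dual certificate of compressed sensing \cite{Fuchs,CT}. We write $|\cdot|$ for Euclidean norms and $z_S$ for the restriction of a vector to $S$.

\begin{proposition}\label{prop:sketch}
Let $\mathcal B$ be a partition of a finite set $I$ into blocks, and let $\mathcal S$ be a family of unions of blocks. Suppose that every member of $\mathcal B\cup\mathcal S$ has at most $s$ elements, and let $0<\eta\le1$. There is a subspace $\mathcal W\subset\RR^I$ with
\[
\dim\mathcal W\le C\eta^{-2}\bigl(s+\log(|\mathcal S||\mathcal B|)\bigr),
\]
where $C$ is absolute, that has the following property. For every $S\in\mathcal S$ and $g\in\RR^S$, some $z\in\mathcal W$ satisfies
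\[
z_S=g,\qquad |z_B|\le\eta|g|\quad\text{for every block }B\not\subset S .
\]
\end{proposition}

\section{Application to molecular potentials}\label{sec:results}

Throughout, we fix $N\ge2$ and charges $Z_1,\dots,Z_J>0$ with
\[
Z=Z_1+\dots+Z_J>N-1 .
\]
This includes neutral molecules and positive ions. Positive constants $c,C,\delta_0$ depend only on these data unless stated otherwise. For $L\ge2$, set
\[
v_R(x)=-\sum_{a=1}^J\frac{Z_a}{|x-R_a|},\qquad
\mathcal R_L=\{R\in(\RR^3)^J:\max_a|R_a|\le L\},
\]
and $\mathcal V_L=\{v_R:R\in\mathcal R_L\}$. Both coinciding and widely separated nuclei are allowed.

\subsection{Networks of small rank}

Let $K_L$ be the closed convex hull in $X$ of all ground-state densities of potentials in $\mathcal V_L$.

\begin{theorem}\label{thm:upper}
The set $K_L$ is a compact subset of $\II$. For $L\ge2$ and $0<\delta\le\delta_0$, there is a max-affine network $\NN$ with
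\[
\text{rank}\le C(\delta^{-1}+\log L),\qquad M\le C(L^2/\delta)^{3J/2},
\]
such that $(K_L,\NN)$ is $\delta$-accurate on $\mathcal V_L$. If $\epsilon^{q-1}\le c'\delta^{1+q/3}$, where $c'>0$ depends also on $p$ and the norm, the network can be chosen to satisfy $0\le\NN\le F^\epsilon$ on $\{\rho\in X:\int\rho=N\}$.
\end{theorem}

Thus rank $m$ gives an error $O(1/m)$ even when the nuclei range over a ball of radius $e^{cm}$.

\subsection{Lower bounds}

The bounds on the rank already hold for the translates of one molecule. Fix a configuration $R^0$ of distinct points with $|R^0_a|\le1/2$, chosen once for each $J$, and put
\[
\mathcal T_L=\{v_{R^0}(\cdot-y):|y|\le L-\tfrac12\}\subset\mathcal V_L .
\]

\begin{theorem}\label{thm:cusp}
Let $L\ge2$ and $0<\delta\le\delta_0$. If $(K,\NN)$ is $\delta$-accurate on $\mathcal T_L$ and $\NN$ has $m$ features, then $m\ge c/\delta$. If each feature vanishes outside a set of diameter at most one, then $m\ge cL^3/\delta$.
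\end{theorem}

Let $U_0>0$ be the minimum of $\langle\Phi,V_{\rm ee}\Phi\rangle$ over the normalized ground states of $v_{R^0}$. The next result shows that a network of too small rank loses essentially all of this repulsion energy. It cannot distinguish $N$ electrons on one molecule from one electron on each of $N$ distant copies. This resembles the delocalization error of approximate functionals \cite{CMY}.

\begin{theorem}\label{thm:volume}
For every $\theta>0$, there are $\delta_1,c_1>0$ with the following property. Let $K\subset\II$ be convex and satisfy \textup{(A2)} on $\mathcal T_L$ with $\delta=\delta_1$. If $\NN\le F$ on $K$ and $\NN$ has rank at most $m$, where $m+1\le c_1\log L$, then
\[
E_{\NN,K}(v)\le E(v)-U_0+\theta\qquad\text{for some }v\in\mathcal T_L .
\]
\end{theorem}

\begin{corollary}\label{cor:law}
For $L\ge2$ and $0<\delta\le\delta_0$, the least rank $m(\delta,L)$ of a $\delta$-accurate pair on $\mathcal V_L$ satisfies
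\[
c\,(\delta^{-1}+\log L)\le m(\delta,L)\le C\,(\delta^{-1}+\log L).
\]
No pair of finite rank is $\delta_0$-accurate on the norm-bounded class $\bigcup_L\mathcal V_L$.
\end{corollary}

\begin{theorem}\label{thm:pieces}
Let $L\ge2$ and $0<\delta\le\delta_0$. If $(K,\NN)$ is $\delta$-accurate on $\mathcal V_L$ and $\NN$ is max-affine with $M$ pieces, then $M\ge c\,\delta^{-3J/2}$.
\end{theorem}

The exponent is the classical one for polyhedral approximation in dimension $3J$; see \cite{Dudley} and, for networks, \cite{PK}. Theorem~\ref{thm:pieces} shows that it cannot be improved by choosing the slopes freely in $X^*$ or by choosing the localization set.

\begin{remark}
The network of Theorem~\ref{thm:upper} approximates $F$ within $\delta$ at every ground-state density of $\mathcal V_L$, by (A1) and (A3). We do not claim that it approximates $F$ or $F^\epsilon$ uniformly on all of $K_L$. Its intercepts are many-body ground-state energies, so the theorem is not an efficient algorithm. We also do not determine the dependence of the constants on $N$ and $J$, or the optimal dependence of $M$ on $L$.
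\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Let $G$ be an $m\times I$ matrix with independent centered Gaussian entries of variance $1/m$. Suppose that $|U|\le2s\le m$. The singular values of the column submatrix $G_U$ are within $\sqrt{2s/m}+t$ of one, except with probability $2e^{-mt^2/2}$ \cite[Theorem~II.13]{DS}. Take $t=\eta/12$ and $m$ of the stated order. A union bound gives a matrix with $\norm{G_U^TG_U-1}\le\eta/2$ for all $U=S\cup B$, where $S\in\mathcal S$ and $B\in\mathcal B$.

Let $\mathcal W$ be its row space and put $z=G^TG_S(G_S^TG_S)^{-1}g$. Then $z_S=g$. For $B\not\subset S$, we have $\norm{G_B^TG_S}\le\eta/2$, while $\norm{(G_S^TG_S)^{-1}}\le2$.
\end{proof}

\subsection{Uniform estimates for molecular bound states}

Put $H_R=H_N^{v_R}-E(v_R)$, let $\qq_R$ be its quadratic form, and let $d_R(x)=\min_a|x-R_a|$. By Hardy's inequality, $E(v_R)$ is bounded uniformly in $R$, and
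\begin{equation}\label{eq:elliptic}
\norm\Phi_{H^1}^2\le2\qq_R(\Phi)+C\norm\Phi^2,\qquad
\norm\Phi_{H^2}\le C(\norm{H_R\Phi}+\norm\Phi).
\end{equation}
These bounds need no symmetry of $\Phi$. We also use the IMS formula \cite{CFKS}. If $\qq$ is the form of a Schr\"odinger operator and real functions $\omega_i$ satisfy $\sum\omega_i^2=a^2$ for a constant $a$, then
\begin{equation}\label{eq:ims}
\sum_i\qq(\omega_i\Psi)=a^2\qq(\Psi)+\int\sum_i|\nabla\omega_i|^2|\Psi|^2 .
\end{equation}

Write $E_n$ for the $n$-electron energy, with $E_0=0$. For a Coulomb potential of total charge $Z'>0$, the HVZ theorem says that the essential spectrum of the $n$-electron Hamiltonian starts at $E_{n-1}$. Zhislin's theorem says that $E_n<E_{n-1}$ if $n-1<Z'$ \cite{Zhislin,Lewin}. Hence every $v_R$ has a nonzero finite-dimensional ground space, separated from the rest of the spectrum.

\begin{lemma}\label{lem:decay}
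There are $\gamma,\kappa>0$ such that, for all $R\in(\RR^3)^J$, the spectral projection $P_R=\one(H_R\le\gamma)$ on antisymmetric functions satisfies $\norm{e^{\kappa d_R(x_1)}P_R}\le C$.
\end{lemma}

\begin{proof}
We first show that $\inf_R\{E_{N-1}(v_R)-E_N(v_R)\}>0$. Along a subsequence of any sequence of configurations, the nuclei split into clusters whose shapes converge and whose mutual distances diverge. Let $v^l$ be the limiting cluster potentials and $Z^l$ their charges. Then
\[
E_n(v_R)\longrightarrow\min_{\sum n_l=n}\ \sum_lE_{n_l}(v^l).
\]
The upper bound follows by antisymmetrizing products of compactly supported trial states. For the lower bound, use \eqref{eq:ims} to localize each electron near one cluster or far from all of them. Then drop the repulsion between groups and use that $E_n$ is nonincreasing in $n$. In an optimal distribution of $N-1<Z$ electrons, some cluster has $n_l<Z^l$. Adding an electron to it strictly lowers the energy, by Zhislin's theorem. The infimum is therefore positive, and we denote it by $3\gamma$.

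Let $W=-v_R(x_1)\one(d_R(x_1)\le Z/\gamma)$. Consider $\widetilde H=H_R+W$ on functions that are antisymmetric in $x_2,\dots,x_N$. The remaining potential acting on the first electron is at least $-\gamma$, so $\widetilde H\ge2\gamma$. Differentiating $e^{-t\widetilde H}e^{tH_R}P_R$ gives
\[
P_R=\int_0^\infty e^{-t\widetilde H}We^{tH_R}P_R\,dt .
\]
Put $\kappa^2=\gamma/2$ and $f=\min\{\kappa d_R(x_1),A\}$. The real part of the form of $e^f\widetilde He^{-f}$ is at least $2\gamma-\kappa^2$. Hence $\norm{e^fe^{-t\widetilde H}e^{-f}}\le e^{-3\gamma t/2}$. By Hardy's inequality and \eqref{eq:elliptic}, $\norm{e^fWe^{tH_R}P_R}\le Ce^{\gamma t}$. Integrate and let $A\to\infty$.
\end{proof}

Define $\rho_{\Phi',\Phi}(x_1)=N\int\overline{\Phi'}\Phi\,dx_2\cdots dx_N$ and $\rho_\Phi=\rho_{\Phi,\Phi}$. The embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$ hold for Hilbert-space-valued functions on $\RR^3$, and they give
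\begin{equation}\label{eq:product}
\norm{\rho_{\Phi',\Phi}}_{H^s}\le C\norm{\Phi'}_{H^s}\norm\Phi_{H^2},\qquad s=1,2 .
\end{equation}
We denote by $\tau_y$ the translation of all variables by $y\in\RR^3$. On $\RR^3$, we use the $B^{5/2}_{2,\infty}$ norm
\[
\norm f_*=\norm f_{H^2}+\sup_{0<|y|\le1}|y|^{-1/2}\norm{\tau_yf-f}_{H^2}.
\]

\begin{lemma}\label{lem:regularity}
Fix a real $\chi\in C_c^\infty(B(0,r_0))$ and put $\chi_n=\chi(\cdot-n)$ for $n\in\ZZ^3$. For $\Psi\in\operatorname{Ran}P_R$, let
\[
\mu_n(\Psi)=\sum_{i=0}^2\norm{\one(|x_1-n|\le r_0+1)H_R^i\Psi}.
\]
Then, with $C$ depending on $\chi$ but not on $R$ or $n$,
\[
\norm{\chi_n(x_1)\Psi}_{H^2}\le C\mu_n(\Psi),\qquad
\norm{\chi_n^2\rho_\Psi}_*\le C\mu_n(\Psi)^2 .
\]
\end{lemma}

\begin{proof}
For a cutoff $\xi(x_1)$ supported in $B(n,r_0+1)$, we have
\begin{align*}
\qq_R(\xi\Psi)&=\operatorname{Re}\langle\xi^2\Psi,H_R\Psi\rangle+\norm{|\nabla\xi|\Psi}^2,\\
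H_R(\xi\Psi)&=\xi H_R\Psi-2\nabla\xi\cdot\nabla_{x_1}\Psi-(\Delta\xi)\Psi .
\end{align*}
The first identity and \eqref{eq:elliptic} bound $\xi\Psi$ and $\xi H_R\Psi$ in $H^1$ by $C\mu_n$. Using the second identity twice with nested cutoffs, we obtain
\[
\norm\Phi_{H^2}+\norm{H_R\Phi}_{H^1}\le C\mu_n,\qquad \Phi=\chi_n(x_1)\Psi .
\]
Since $\tau_y$ commutes with the electron repulsion,
\[
H_R(\tau_y\Phi-\Phi)=(\tau_y-1)H_R\Phi+\sum_i(v_R-\tau_yv_R)(x_i)\,\tau_y\Phi .
\]
By scaling, $\norm{v_R-\tau_yv_R}_{L^2(\RR^3)}\le C|y|^{1/2}$. The embedding $H^2\subset L^\infty$ in the variable $x_i$ and \eqref{eq:elliptic} now give $\norm{\tau_y\Phi-\Phi}_{H^2}\le C|y|^{1/2}\mu_n$ for $|y|\le1$. Finally, $\chi_n^2\rho_\Psi=\rho_\Phi$ and $\tau_y\rho_\Phi=\rho_{\tau_y\Phi}$, so \eqref{eq:product} completes the proof.
\end{proof}

By the definition of $\mu_n$ and Lemma~\ref{lem:decay},
\begin{equation}\label{eq:mu}
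\begin{aligned}
\mu_n(\Psi)^2&\le\int_{B(n,r_0+1)}\rho_\Psi&&\text{for a ground state }\Psi,\\
\mu_n(\Psi)&\le Ce^{-\kappa d_R(n)}\norm\Psi&&\text{for }\Psi\in\operatorname{Ran}P_R .
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:regularity} and \eqref{eq:mu}, ground-state densities are bounded in $H^2$ uniformly in $R$. For $R\in\mathcal R_L$, their tails are uniformly small. They thus form a precompact subset of $X$, and $K_L$ is compact. Convexity and lower semicontinuity give $F\le C$ on $K_L$, so $K_L\subset\II$. Condition (A2) holds with zero error.

It suffices to take $\delta=8^{-k}$ with $k$ large and to prove accuracy $C\delta$. We use two parameters $0<\eta\le\beta\le1$, which are fixed in Step~4 independently of $\delta$ and $L$. Until then, constants do not depend on them. We assume that $2^{-k/2}\le\eta$.

\smallskip
\emph{Step 1: Wavelet expansion.}
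Take compactly supported Daubechies wavelets $\psi^1,\dots,\psi^7$ on $\RR^3$ that are bounded and orthogonal to polynomials of degree at most six \cite{Daubechies}. For $\lambda=(j,i,e)\in\ZZ\times\ZZ^3\times\{1,\dots,7\}$, set
\[
\psi_\lambda(x)=2^j\psi^e(2^jx-i).
\]
We say that $\lambda$ has level $j$ and cube $2^{-j}(i+[0,1)^3)$. The functions $2^{j/2}\psi_\lambda$ form an orthonormal basis of $L^2$. For $j\ge0$, the standard direct estimates for wavelet coefficients \cite[Chapter~3]{Cohen} read
\begin{equation}\label{eq:jackson}
\Bigl(\sum_{\lambda\text{ of level }j}|\dua{\psi_\lambda}f|^2\Bigr)^{1/2}
\le C\min\bigl\{2^{-3j/2}\norm f_{H^1},\ 2^{-3j}\norm f_*\bigr\}.
\end{equation}
Since $v_R\in L^2+L^4$, it has an expansion $v_R=\sum c_\lambda\psi_\lambda$. Scaling and Taylor's formula give
\begin{equation}\label{eq:coulomb}
c_\lambda=-\sum_aZ_a\int\frac{\psi^e(x)\,dx}{|x+i-2^jR_a|},\qquad
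|c_\lambda|\le C\sum_a(1+|i-2^jR_a|)^{-8}.
\end{equation}
In particular, the coefficients of each level have Euclidean norm at most $C$.

\smallskip
\emph{Step 2: Features and slopes.}
Put $\theta_j=1+\min\{|j|,k-j\}$ for $-3k\le j\le k$, so that $\sum\theta_j^{-2}\le C$. Put $\beta_l=2^{8l}\delta$ for $0\le l\le l_0$, where $l_0$ is the largest integer with $\beta_{l_0}\le\beta$. Note that $2^{l_0}\le2^{k/2}$.

We introduce functions $\phi_\alpha$, grouped into blocks of three types. Each block has a dyadic cube $Q$ and a radius $r$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0\le j\le k$ and $Q$ of side one, the block consists of all $\theta_j\psi_\lambda$ of level $j$ whose cubes lie in $Q$. Its radius is $2^{(k-j)/2}$.
\item For $-3k\le j<0$ and $Q$ of side $2^{-j}$, the block consists of the seven $\theta_j\psi_\lambda$ with cube $Q$. Its radius is $2^{k/2-j}$.
\item For $0\le l\le l_0$ and $Q$ of side $2^l$, the block is the single function $\sqrt{\beta_l}\,\one_Q$. Its radius is $2^{k/2}$.
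\end{enumerate}
Given $R$, choose points $n_a\in\ZZ^3$ nearest to $R_a$. Put $d(x)=\min_a|x-n_a|$ and $d(Q)=\inf_Qd$, so that $|d-d_R|\le1$. Call a block \emph{near} if $d(Q)\le A_0r$, and \emph{far} otherwise. Here $A_0\ge2$ is a constant so large that the functions in far blocks of types (b) and (c) vanish on $\{d\le2^{k/2}\}$.

Let $S_R$ be the union of the near blocks. Then
\[
|S_R|\le C\sum_{j=0}^k8^j2^{3(k-j)/2}+Ck2^{3k/2}\le C/\delta .
\]
As $R$ ranges over $\mathcal R_L$, there are at most $(2L+3)^{3J}$ different sets $S_R$. Let $I$ be their union. Proposition~\ref{prop:sketch} gives a subspace $\mathcal W\subset\RR^I$ with
\begin{equation}\label{eq:dimension}
\dim\mathcal W\le C\eta^{-2}(\delta^{-1}+\log L).
\end{equation}
Our features are the constant $1$ and the functions $\sum z_\alpha\phi_\alpha$ for $z$ in a basis of $\mathcal W$.

Define $g\in\RR^{S_R}$ as follows. Its entry at $\theta_j\psi_\lambda$ is $c_\lambda/\theta_j$. Its entry at $\sqrt{\beta_l}\one_Q$ is $\sqrt{\beta_l}$ if $d(Q)\le2^l$, and zero otherwise. For each $l$, at most $C$ cubes satisfy this condition, and all of them are near. Hence $|g|\le C$. Let $z\in\mathcal W$ be the vector given by Proposition~\ref{prop:sketch}, extended by zero outside $I$, and set
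\[
w_R=\sum_{\alpha\in I}z_\alpha\phi_\alpha-\sum_{l=0}^{l_0}\beta_l .
\]
This potential lies in the span of the features. All $|z_\alpha|$ are at most $C$, and the wavelets of each level have bounded overlap. Therefore
\begin{equation}\label{eq:slope}
\norm{w_R}_{L^\infty}\le C2^k=C\delta^{-1/3}.
\end{equation}

\smallskip
\emph{Step 3: The difference $w_R-v_R$.}
Let $\mathcal U_l$ be the union of the dyadic cubes of side $2^l$ with $d(Q)\le2^l$. We write
\[
u:=w_R-v_R=b+u^\flat+\sum_{n\in\ZZ^3}u_n,\qquad b=-\sum_l\beta_l(1-\one_{\mathcal U_l}).
\]
Here $u_n$ collects the wavelet terms of level $j\ge0$ whose cubes lie in $n+[0,1)^3$. The function $u^\flat$ collects the wavelet terms of negative level and the far blocks of type (c).

The set $\mathcal U_l$ contains $\{d\le2^l\}$ and is contained in $\{d\le3\cdot2^l\}$. It follows that
\begin{equation}\label{eq:b}
0\le-b\le2\min\{\beta,\delta d^8\},\qquad
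-b\ge6^{-8}\min\{\beta,\delta d^8\}\ \text{ where }d>3 .
\end{equation}

The wavelet terms cancel exactly in near blocks. In a far wavelet block, $|i-2^jR_a|\ge2^{k/2}$ for all $a$. By \eqref{eq:coulomb}, the $c_\lambda$ in that block have Euclidean norm at most $C(2^{k/2})^{-6}=C\delta$. The coefficients of $u$ in that block thus have norm at most $C\eta\theta_j$. Define
\[
\sigma(x)=\min\{\eta,\ \delta(1+d(x))^7\}.
\]
The levels $j<-3k$ contribute at most $C\delta$ to $|u^\flat|$. The far blocks of types (b) and (c) contribute at most $C\eta$, and only where $d>2^{k/2}$ and hence $\sigma=\eta$. Consequently,
\begin{equation}\label{eq:flat}
|u^\flat|\le C\sigma .
\end{equation}

Let $e_{j,n}$ be the norm of the level-$j$ coefficients of $u_n$. For $j>k$, we have $e_{j,n}\le C$. For $j\le k$, we have $e_{j,n}\le C\eta\theta_j$, and $e_{j,n}=0$ unless $2^{k-j}\le d(n)^2$. Summing geometric series, with $\theta_j\le1+j$ and $\theta_j\le C2^{(k-j)/2}$, gives
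\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_j2^{-3j}e_{j,n}\le C\sigma(n),\qquad
\sum_j2^{-3j/2}e_{j,n}\le C\sqrt\delta\,(1+d(n))^4,\\
\norm{u_n}_{L^2}\le\sum_j2^{-j/2}e_{j,n}\le C\eta .
\end{gathered}
\end{equation}
Fix $\chi$ in Lemma~\ref{lem:regularity} so that $\chi_n=1$ on the support of $u_n$. By \eqref{eq:jackson} and \eqref{eq:sums},
\begin{equation}\label{eq:pairing}
|\dua{u_n}{\rho_\Psi}|\le C\sigma(n)\mu_n(\Psi)^2
\end{equation}
for $\Psi\in\operatorname{Ran}P_{R'}$ and every configuration $R'$, with $\mu_n$ defined using $R'$.

\smallskip
\emph{Step 4: Two inequalities.}
We claim that $\beta$ and $\eta$ can be fixed so that, for all $R\in\mathcal R_L$,
\begin{equation}\label{eq:key}
E(w_R)\ge E(v_R)-C\delta,\qquad
\dua{w_R-v_R}\rho\le C\delta\quad(\rho\in K_L).
\end{equation}

For the first inequality, take a normalized antisymmetric $\Psi\in H^1$. Write $\Psi=\Psi_0+\Psi_1$ with $\Psi_0=P_R\Psi$. Since $H_R\ge\gamma$ on $\operatorname{Ran}(1-P_R)$, \eqref{eq:elliptic} gives
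\[
\qq_R(\Psi)\ge\qq_R(\Psi_1)\ge c_*\norm{\Psi_1}_{H^1}^2
\]
for a constant $c_*>0$. We estimate the three parts of $\dua u{\rho_\Psi}$.

We have $|b+u^\flat|\le C\delta(1+d)^8$. Lemma~\ref{lem:decay}, \eqref{eq:mu}, and \eqref{eq:pairing} therefore give $|\dua u{\rho_{\Psi_0}}|\le C\delta$. For the cross term, $\dua{u_n}{\rho_{\Psi_1,\Psi_0}}=\dua{u_n}{\rho_{\Psi_1,\chi_n\Psi_0}}$. By \eqref{eq:jackson}, \eqref{eq:sums}, \eqref{eq:product}, and Lemma~\ref{lem:regularity},
\[
|\dua u{\rho_{\Psi_1,\Psi_0}}|
\le C\Bigl(\delta+\sqrt\delta\sum_n(1+d(n))^4e^{-\kappa d(n)}\Bigr)\norm{\Psi_1}_{H^1}
\le C\sqrt\delta\,\norm{\Psi_1}_{H^1}.
\]
Finally, $|b+u^\flat|\le C\beta$ and $\norm{u_n}_{L^2}\le C\beta$. Applying $H^1\subset L^4$ on each ball $B(n,r_0)$ gives
\[
|\dua u{\rho_{\Psi_1}}|\le C\beta\norm{\sqrt{\rho_{\Psi_1}}}_{H^1}^2\le C_1\beta\norm{\Psi_1}_{H^1}^2 .
\]
Fix $\beta\le c_*/(2C_1)$. Completing the square yields $\qq_R(\Psi)+\dua u{\rho_\Psi}\ge-C\delta$, which is the first inequality.

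For the second, it suffices to consider a ground-state density $\rho$ of an arbitrary configuration $R'$. We have $\sigma(n)\le C\sigma(x)$ on $B(n,r_0+1)$. Hence \eqref{eq:flat}, \eqref{eq:pairing}, and the first line of \eqref{eq:mu} give
\[
\dua u\rho\le\int(b+C_2\sigma)\rho
\]
for a constant $C_2\ge1$. Fix $\eta=6^{-8}\beta/C_2$. Where $d\le3$, we have $b+C_2\sigma\le C\delta$. Where $d>3$ and $\delta d^8\ge\beta$, \eqref{eq:b} gives $b+C_2\sigma\le0$. Elsewhere,
\[
b+C_2\sigma\le\delta\bigl(C_2(1+d)^7-6^{-8}d^8\bigr)\le C\delta .
\]
This proves \eqref{eq:key}.

\smallskip
\emph{Step 5: The network.}
Put $\ell_R(\rho)=E(w_R)-\dua{w_R}\rho$, $\mathcal E(R)=E(v_R)$, and $\Lambda_\rho(R)=-\dua{v_R}\rho$. By \eqref{eq:lieb} and \eqref{eq:key},
\begin{equation}\label{eq:piece}
\ell_R\le F\ \text{ on }\II,\qquad
\ell_R(\rho)\ge\mathcal E(R)+\Lambda_\rho(R)-C\delta\quad(\rho\in K_L).
\end{equation}
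We select finitely many $R$ by a version of Dudley's argument \cite{Dudley}.

The densities in $K_L$ are bounded in $L^1\cap H^2\subset L^1\cap C^{1/2}$, uniformly in $L$. By the Schauder estimate, $|\nabla\Lambda_\rho|\le A$ and $\norm{D^2\Lambda_\rho}\le A$ for a constant $A$. On $\mathcal R_L$, we have $\mathcal E=\min_{\rho\in K_L}\{F(\rho)-\Lambda_\rho\}$, so $\mathcal E(R)-\frac A2|R|^2$ is concave. Thus $\mathcal E(R)-A|R-y|^2$ has a unique maximizer $\pi(y)$ on the convex set $\mathcal R_L$, and $\pi$ is $2$-Lipschitz. Define
\[
\NN=\max\bigl\{0,\ \ell_{\pi(y)}:y\in\sqrt\delta\,\ZZ^{3J},\ \operatorname{dist}(y,\mathcal R_L)\le1\bigr\}.
\]
This network has at most $C(L^2/\delta)^{3J/2}$ pieces. It has the stated rank by \eqref{eq:dimension}, and it satisfies (A1).

Let $\rho\in K_L$, and let $R^*$ maximize $\mathcal E+\Lambda_\rho$ on $\mathcal R_L$. The bound on $D^2\Lambda_\rho$ shows that $R^*=\pi(y^*)$ for $y^*=R^*+\nabla\Lambda_\rho(R^*)/(2A)$. Choose a grid point $y$ with $|y-y^*|\le C\sqrt\delta$ and put $R=\pi(y)$. Then $|R-R^*|\le C\sqrt\delta$, and
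\begin{align*}
\mathcal E(R)-\mathcal E(R^*)&\ge A|R-y|^2-A|R^*-y|^2\ge2A(R^*-y)\cdot(R-R^*)\\
&\ge-\nabla\Lambda_\rho(R^*)\cdot(R-R^*)-C\delta
\ge\Lambda_\rho(R^*)-\Lambda_\rho(R)-C\delta .
\end{align*}
Together with \eqref{eq:piece}, this gives $\NN(\rho)\ge\max_{\mathcal R_L}(\mathcal E+\Lambda_\rho)-C\delta$. This is (A3) with accuracy $C\delta$.

Finally, Young's inequality gives $F^\epsilon\ge\ell_R-\frac{\epsilon^{q-1}}q\norm{w_R}_{X^*}^q$. By \eqref{eq:slope}, the last term is at most $\delta$ under the stated condition on $\epsilon$. Lowering every $\ell_R$ by $\delta$ proves the last assertion. \qed

\subsection{Proofs of the lower bounds}

We represent a mixed state by a unit vector $\Psi\in H^1(\RR^{3N};\ell^2)$ with antisymmetric components. Put $v=v_{R^0}$ and $\bar E=E(v)$, and let $\mathcal G$ be the ground space of $v$. By Kato's theorem \cite{Kato}, the elements of $\mathcal G$ are continuous and have locally bounded gradients.

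Suppose that $\rho$ is given by (A2) for $\tau_yv$. Then $\rho$ is the density of a state $\Psi$ with $\qq_{R^0+y}(\Psi)\le2\delta$, where $R^0+y$ is the translated configuration. Project each component onto $\tau_y\mathcal G$. The spectral gap and \eqref{eq:elliptic} give
\begin{equation}\label{eq:split}
\Psi=\Phi+\Xi,\qquad\norm\Xi_{H^1}^2\le C\delta,
\end{equation}
where the components of $\Phi$ lie in $\tau_y\mathcal G$.

We need to know that the cusp is present. For atoms, positivity of the ground-state density at the nucleus is proved in \cite{FHHS}.

\begin{lemma}\label{lem:contact}
If $\Phi\in\mathcal G$ is normalized, then $\rho_\Phi(R^0_a)>0$ for some $a$.
\end{lemma}

\begin{proof}
Suppose that the continuous function $\rho_\Phi$ vanishes at all nuclei. We have $\qq_{R^0}(\tau_y\Phi)=\dua{\tau_{-y}v-v}{\rho_\Phi}$. By Newton's theorem, the average of this quantity over $|y|=r$ is
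\[
\sum_aZ_a\int\Bigl(\frac1{|x-R^0_a|}-\frac1r\Bigr)_+\rho_\Phi(x)\,dx=o(r^2).
\]
Divide by $r^2$, let $r\to0$, and use the spectral gap. It follows that $D\Phi\in\mathcal G$, where $D=\sum_i e\cdot\nabla_{x_i}$ and $e$ is any unit vector. On the other hand, $D=-\frac12[H_{R^0},\sum_ie\cdot x_i]$, and ground states decay exponentially. Hence $D\Phi\perp\mathcal G$. Thus $D\Phi=0$, which is impossible for a nonzero $L^2$ function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
If there are too few features, we shall modify a near-minimizer so that its internal energy decreases while its features stay the same. Put $h^3=A\delta$. The constant $A\ge1$ is chosen large at the end, and the other constants do not depend on it. We then take $\delta$ small enough that $h$ is small.

\smallskip
\emph{Step 1: A common region of positivity.}
A \emph{box} is a product $\Omega=\Omega_1\times\Omega'$ of $N$ balls with disjoint closures. We require that $\Omega_1\subset\RR^3$ be centered at a nucleus of $R^0$ and that its closure contain no other nucleus. By Lemma~\ref{lem:contact} and antisymmetry, every normalized element of $\mathcal G$ is nonzero on the closure of some box. The unit sphere of $\mathcal G$ is compact. Hence there are finitely many boxes and a small $r>0$ with the following property: each normalized element of $\tau_y\mathcal G$, $|y|\le r$, has modulus at least $c$ on one of the boxes.

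For each $y\in h\ZZ^3$ with $|y|\le r$, take a density from (A2) and a decomposition \eqref{eq:split}. The mixed state formed by the components of $\Phi$ has an eigenvalue at least $1/(2\dim\mathcal G)$. Therefore $|\Phi|\ge2c_0$ on one of the boxes, for a constant $c_0>0$. By the pigeonhole principle, between $ch^{-3}$ and $Ch^{-3}$ of the translates share a box $\Omega$.

We index these translates by $i$, with potentials $v_i$, densities $\rho_i$, and states $\Psi_i=\Phi_i+\Xi_i$. For small $r$, the ball $\Omega_1$ contains exactly one nucleus of $v_i$. Let $y_i$ be its position and $Z_a$ its charge. The balls $D_i=B(y_i,h/2)$ are disjoint and lie in $\Omega_1$.

The errors $\Xi_i$ need not be small pointwise, so we introduce the symmetric function
\[
\zeta=\min\Bigl\{1,\ c_0^{-1}\Bigl(\sum_i|\Xi_i|^2\Bigr)^{1/2}\Bigr\},
\qquad\norm\zeta_{H^1}^2\le Ch^{-3}\delta .
\]
On $\Omega\cap\{\zeta<1\}$, we have $|\Psi_i|\ge c_0$ for every $i$. At least half of the indices satisfy
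\begin{equation}\label{eq:good}
\norm\zeta_{H^1(D_i\times\Omega')}^2\le C\delta .
\end{equation}
We keep only these indices, without changing $\zeta$, and number them $1,\dots,n$. Then $n\ge ch^{-3}$.

\smallskip
\emph{Step 2: A perturbation invisible to the features.}
Fix a radial $\varphi\in C_c^\infty(B(0,1/2))$ with $\int\varphi=0$ and $\int\varphi/|x|=-1$. Fix $g\in C_c^\infty(\Omega')$ with $\int g=1$. For $t\in\RR^n$ with $|t|\le1$, put
\[
f_l(x)=h\varphi\Bigl(\frac{x-y_l}h\Bigr),\qquad f=\sum_lt_lf_l,\qquad
\Theta=(1-\zeta)f(x_1)g(x')\ \text{ on }\Omega,
\]
where $x'=(x_2,\dots,x_N)$. Extend $\Theta$ symmetrically to the $N!$ disjoint permuted copies of $\Omega$, and by zero elsewhere.

Let $V_i=\sum_jv_i(x_j)$. The mean value property gives $\int V_if_l\,dx_1=Z_ah^3$ if $l=i$, and zero otherwise. To estimate $\int V_i\zeta f_lg$, split $\zeta$ into its mean over $x_1\in D_l$ and a remainder. By \eqref{eq:good}, the mean contributes at most $Ch^{3/2}\sqrt\delta$, and only if $l=i$. By Poincar\'e's inequality and \eqref{eq:good}, the remainder contributes at most $Ch\sqrt\delta\,\norm{V_if_lg}_{L^2}$. Moreover,
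\[
\sum_l\norm{V_if_lg}_{L^2}^2\le Ch^2\int_\Omega V_i^2\le Ch^2 .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:gain}
\Bigl|\int_\Omega V_i\Theta-Z_ah^3t_i\Bigr|\le Ch^{3/2}\sqrt\delta=CA^{-1/2}h^3 .
\end{equation}

Suppose that $m+1\le n/2$. Impose on $t$ the $m+1$ linear conditions
\[
\int\Theta=0,\qquad\int\Theta\sum_ja_\nu(x_j)=0\quad(\nu=1,\dots,m).
\]
The orthogonal projection onto the solution space has trace at least $n/2$. One of its columns is therefore a solution with $|t|\le1$ and $t_i\ge1/2$ for some $i$. We fix this $t$ and $i$. For large $A$, \eqref{eq:gain} gives $\int V_i\Theta\ge ch^3$.

\smallskip
\emph{Step 3: The energy of the perturbed state.}
Let $\vartheta=\Theta/|\Psi_i|^2$, with $\vartheta=0$ where $\Theta=0$. Then $|\vartheta|\le Ch\le1/2$, and
\[
\int|\Psi_i|^2|\nabla\vartheta|^2\le C\int_\Omega\bigl(|\nabla\Theta|^2+\Theta^2|\nabla\Psi_i|^2\bigr)\le Ch^3 .
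\]
For the last inequality, note that $\norm f_{H^1}^2\le Ch^3$, $\norm f_{L^\infty}\le Ch$, and $|\nabla\Phi_i|\le C$ on $\Omega$. The terms containing $\nabla\zeta$ and $\nabla\Xi_i$ are at most $Ch^2\delta$, by \eqref{eq:good} and \eqref{eq:split}.

For $0<s\le1$, set $\omega_\pm=(1\pm s\vartheta)^{1/2}$. Let $\qq\ge0$ be the form of $H_N^{v_i}-\bar E$. By \eqref{eq:ims},
\[
\qq(\omega_+\Psi_i)\le\qq(\omega_+\Psi_i)+\qq(\omega_-\Psi_i)\le4\delta+Cs^2h^3 .
\]
Since $|\omega_+\Psi_i|^2=|\Psi_i|^2+s\Theta$, the state $\omega_+\Psi_i$ is normalized, and its density $\rho'$ has the same features as $\rho_i$. Conditions (A3) and (A1) give
\begin{align*}
\bar E-\delta\le\NN(\rho')+\dua{v_i}{\rho_i}
&\le F(\rho')+\dua{v_i}{\rho'}-s\int V_i\Theta\\
&\le\bar E+4\delta+(Cs^2-cs)h^3 .
\end{align*}
For a small fixed $s$, this implies $5\delta\ge c'A\delta$ with a constant $c'>0$. That is false for large $A$. Hence $m+1>n/2\ge c/\delta$, which proves the first assertion for small $\delta$.

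The difference $\rho'-\rho_i$ is supported in a ball of fixed radius about the origin. We have therefore shown that at least $c/\delta$ features do not vanish almost everywhere on this ball. The same argument applies to its translates by any $y$ with $|y|\le L-1$. There are $cL^3$ such translates with mutual distances greater than one. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Choose points $y_1,\dots,y_n$ with $|y_i|\le L-1$ and mutual distances at least $D$, where $n\ge c(L/D)^3$. Let $v_i=\tau_{y_i}v$. Take $\rho_i\in K$ from (A2), with states $\Psi_i$ as in \eqref{eq:split}. Below, $o(1)$ tends to zero as $\delta_1\to0$ and $D\to\infty$, uniformly in $i$, $L$, and $K$. We have $F(\rho_i)\le C$. The Hoffmann--Ostenhof inequality \cite{HO} bounds $T(\rho_i)$ by the kinetic energy of $\Psi_i$, so \eqref{eq:split} gives
\begin{equation}\label{eq:bosonic}
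T(\rho_i)+\dua{v_i}{\rho_i}\le\bar E-U_0+o(1).
\end{equation}

We first show that the mean $\bar\rho$ of any $N$ distinct densities, say $\rho_1,\dots,\rho_N$, satisfies
\begin{equation}\label{eq:spread}
F(\bar\rho)\le\frac1N\sum_{i=1}^NT(\rho_i)+o(1).
\end{equation}
Take cutoffs with $\chi_i^2+\xi_i^2=1$ and gradients of order $1/D$. Choose $\chi_i=1$ on $B(y_i,D/6)$ and $\chi_i=0$ outside $B(y_i,D/3)$. By \eqref{eq:ims} and \eqref{eq:split},
\[
T(\chi_i^2\rho_i)\le T(\rho_i)+o(1),\qquad
\int\xi_i^2\rho_i+T(\xi_i^2\rho_i)\le C\norm{\xi_i(x_1)\Psi_i}_{H^1}^2=o(1).
\]
Write $\chi_i^2\rho_i=N\nu_i\varphi_i^2$ with $\varphi_i\ge0$ and $\norm{\varphi_i}=1$, and put $\nu=\min_i\nu_i=1-o(1)$. Then
\[
\bar\rho=\nu\sum_i\varphi_i^2+\varrho,\qquad
\varrho=\sum_i(\nu_i-\nu)\varphi_i^2+\frac1N\sum_i\xi_i^2\rho_i\ge0 .
\]
The remainder $\varrho$ has mass $N(1-\nu)$. Since $T$ is homogeneous and subadditive, $T(\varrho)=o(1)$. The $\varphi_i$ have supports at distance at least $D/3$. Their Slater determinant has density $\sum\varphi_i^2$ and internal energy at most $\sum\norm{\nabla\varphi_i}^2+C/D$. Convexity of $F$ and \eqref{eq:lieb} therefore give
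\[
F(\bar\rho)\le\nu\sum_i\norm{\nabla\varphi_i}^2+C/D+C\bigl(1-\nu+T(\varrho)\bigr),
\]
which proves \eqref{eq:spread}.

Let $z_i\in\RR^m$ be the feature vector of $\rho_i$, and put $\mathcal P=\operatorname{conv}\{z_1,\dots,z_n\}$. The set $\mathcal C=\mathcal P-\mathcal P$ is a symmetric convex body in its linear span. For $0<t<1$, the volume argument covers $\mathcal P\subset z_1+\mathcal C$ by at most $(1+4/t)^m$ translates of $\frac t2\mathcal C$.

Suppose that $n\ge N(1+4/t)^m$. Then one translate contains $z_i$ for $N$ distinct indices. Relabel them $1,\dots,N$ so that $\dua{v_1}{\rho_1}$ is the least of the numbers $\dua{v_i}{\rho_i}$, $i\le N$. Since $z_1-\frac1N\sum_{i\le N}z_i\in t\mathcal C$, there are $\sigma,\sigma'\in\operatorname{conv}\{\rho_1,\dots,\rho_n\}$ such that
\[
\rho=\frac{\rho_1+t\sigma}{1+t}\qquad\text{and}\qquad\rho'=\frac{\bar\rho+t\sigma'}{1+t}
\]
have the same features. Both belong to $K$. Using $F(\sigma')\le C$, $v_1\le0$, \eqref{eq:spread}, and \eqref{eq:bosonic}, we find
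\[
E_{\NN,K}(v_1)\le F(\rho')+\dua{v_1}\rho
\le\frac{F(\bar\rho)+\dua{v_1}{\rho_1}+Ct}{1+t}
\le\bar E-U_0+o(1)+Ct .
\]
Fix $\delta_1$, $D$, and $t$ so that the last two terms sum to at most $\theta$. The required inequality $n\ge N(1+4/t)^m$ holds whenever $m+1\le c_1\log L$ and $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bound is Theorem~\ref{thm:upper}. Apply Theorem~\ref{thm:volume} with $\theta=U_0/2$, and take $\delta_0<\min\{\delta_1,U_0/2\}$. Every $\delta$-accurate pair then has $m+1>c_1\log L$, and $m\ge c/\delta$ by Theorem~\ref{thm:cusp}. Adding these bounds proves the lower bound. Letting $L\to\infty$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Let $\mathcal O\subset\mathcal R_L$ be a fixed closed ball about $R^0$, so small that the different nuclei stay in disjoint balls. Count zero as a piece. By (A1), each piece $\ell=\alpha-\dua w\cdot$ defines a nonnegative form $\qq_\ell$, namely that of $H_N^w-\alpha$.

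For $R\in\mathcal O$, take $\rho$ from (A2) and a piece $\ell$ that is active at $\rho$. A mixed state with density $\rho$ and $\qq_R\le2\delta$ has $\qq_\ell\le3\delta$, by (A3). One of its normalized components $\Psi$ thus satisfies
\begin{equation}\label{eq:both}
\qq_R(\Psi)+\qq_\ell(\Psi)\le5\delta .
\end{equation}
We show that $|R-R'|\le C\sqrt\delta$ whenever $R$ and $R'$ are assigned the same piece. Then $\mathcal O$ is covered by $M+1$ sets of diameter at most $C\sqrt\delta$, and the theorem follows.

Let $\Psi$ and $\Psi'$ satisfy \eqref{eq:both} for $R$ and $R'$ with the same $\ell$. They are bounded in $H^1$. Let $\omega\in C_c^\infty(\RR^{3N})$ be real and symmetric. Apply \eqref{eq:ims} to $\omega$ and $(a^2-\omega^2)^{1/2}$ with $a>\sup|\omega|$. This gives $\qq_\ell(\omega\Psi)+\qq_\ell(\omega\Psi')\le C_\omega$, with a constant independent of $w$. The quantity
\[
\qq(\Psi',\omega\Psi)-\qq(\omega\Psi',\Psi)
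=\int\nabla\omega\cdot\bigl(\Psi\nabla\overline{\Psi'}-\overline{\Psi'}\nabla\Psi\bigr)
\]
is the same for $\qq=\qq_\ell$ and $\qq=\qq_R$. The Cauchy--Schwarz inequality for $\qq_\ell$ bounds it by $C_\omega\sqrt\delta$. The same inequality for $\qq_R$ and $\qq_{R'}$ bounds $\qq_R(\omega\Psi',\Psi)$ and $\qq_{R'}(\Psi',\omega\Psi)$ by $C_\omega\sqrt\delta$. Combining the three bounds, we obtain
\begin{equation}\label{eq:stability}
\Bigl|\int\omega\,\overline{\Psi'}\Psi\Bigl(\sum_j(v_R-v_{R'})(x_j)-E(v_R)+E(v_{R'})\Bigr)\Bigr|\le C_\omega\sqrt\delta .
\end{equation}

If the claim fails, there is a sequence of such data with $\sqrt\delta/|R-R'|\to0$, and hence $\delta\to0$. Pass to a subsequence along which $R$ and $R'$ converge. By the spectral gaps of the limiting Hamiltonians, we may assume that $\Psi$ and $\Psi'$ converge in $L^2$ to normalized ground states $\Phi$ and $\Phi'$.

The function $R\mapsto E(v_R)$ is Lipschitz, by Step~5 of the proof of Theorem~\ref{thm:upper}. We may therefore also assume that
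\[
\frac{E(v_R)-E(v_{R'})}{|R-R'|}\to e,\qquad\frac{v_R-v_{R'}}{|R-R'|}\to u,
\]
the second limit being locally uniform away from the limiting nuclei. The function $u$ is either a nonzero multiple of the difference of two distinct Coulomb potentials or a nonzero sum of dipole potentials. In both cases it is real analytic and nonconstant.

Divide \eqref{eq:stability} by $|R-R'|$ and pass to the limit. Since the integrand is symmetric, we obtain
\[
\overline{\Phi'}\,\Phi\,\Bigl(\sum_ju(x_j)-e\Bigr)=0
\]
on the open set where no electron meets a nucleus or another electron. This set is connected. The three factors are real analytic on it, by elliptic regularity, and none vanishes identically. This is a contradiction.
\end{proof}

\end{document}
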